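\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\kl}{kl}

\begin{document}

\title[Concentration functions without independence]
{Diophantine bounds for the concentration functions of weighted sums
under weak dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X_1,\ldots,X_n$ be identically distributed, possibly dependent random
variables. We estimate the concentration function of $\sum a_kX_k$ under the
Diophantine conditions of Friedland--Sodin and Rudelson--Vershynin. In place
of independence, we assume that the mixed second differences of the logarithm
of the joint density are bounded by a matrix with row sums at most $K$, where
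$K$ need not be small. The main term of the inequality of Eliseeva and Zaitsev
is preserved up to a factor $e^{CK}$. For bounded $K$, the exponent
$\alpha^2M$ of their remainder term becomes $\alpha^2M/(1+\alpha\sqrt{KM})$.
The case $K=0$ is their theorem. An example with symmetric signs shows that,
for $0<K\le1$ and large $\alpha\sqrt K$, the new exponent has the optimal order.
\end{abstract}

\keywords{concentration functions, the Littlewood--Offord problem,
dependent random variables, Gibbs measures, relative entropy}
\subjclass{Primary 60E15; secondary 60G50, 60K35}
\maketitle

\section{Introduction}

Let $X_1,\ldots,X_n$ be random variables which are not assumed to be
independent. For a non-zero $a\in\R^n$, denote by $F_a$ the distribution of
$S_a=\sum_{k=1}^na_kX_k$. The Littlewood--Offord problem asks how the
arithmetic properties of $a$ affect the concentration function
$$Q(F_a,\lambda)=\sup_{x\in\R}F_a\{[x,x+\lambda]\},\qquad\lambda>0.$$
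Our aim is to remove the assumption of independence from the main results of
Eliseeva and Zaitsev \cite{EZ} and to find the exact cost of doing so.

The symmetrization of a distribution $F$ is the distribution $G$ of the
difference of two independent variables with distribution $F$. When the $X_k$
have a common non-degenerate distribution $F$, we put
$$M(\tau)=\int\min\{x^2/\tau^2,1\}\,G\{dx\},\qquad\tau>0.$$
The letters $c,C$ stand for positive absolute constants, not always the same.
The relation $A\ll B$ means $A\le CB$, and $A\asymp B$ means $A\ll B\ll A$.
The Euclidean norm is $\|\cdot\|$, and $\dist$ is the Euclidean distance.
For any distribution $W$ with characteristic function $\widehat W$,
\begin{equation}\label{ess}
Q(W,\lambda)\ll\lambda\int_0^{1/\lambda}|\widehat W(t)|\,dt,
\qquad\text{with $\asymp$ in place of $\ll$ if }\widehat W\ge0
\end{equation}
(see Ess\'een \cite{Es} and \cite[Chapter II, Lemma 1.5]{AZ}).

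Let $\alpha,D>0$. The condition of Friedland and Sodin \cite{FS} is that
$D\ge1/(2\|a\|_\infty)$ and
\begin{equation}\label{FS}
\dist(ta,\Z^n)\ge\alpha\quad\text{for all }
t\in\Big[\frac1{2\|a\|_\infty},D\Big].
\end{equation}
The condition of Rudelson and Vershynin \cite{RV} is that, for some
$\gamma\in(0,1)$,
\begin{equation}\label{RV}
\dist(ta,\Z^n)\ge\min\{\gamma t\|a\|,\alpha\}\quad\text{for all }t\in[0,D].
\end{equation}
Since $\dist(ta,\Z^n)=t\|a\|$ for $0\le t\le1/(2\|a\|_\infty)$, condition
\eqref{FS} implies \eqref{RV} with $\gamma=1/2$. The main results of
\cite{EZ} (Theorems 1 and 2, in the form of Corollaries 2 and 4) are the
following refinement of \cite{FS} and \cite{RV}.

\begin{proposition}\label{pEZ}
Let $X_1,\ldots,X_n$ be independent and identically distributed, and let
\eqref{FS} hold. Then, for $\tau>0$ and $M=M(\tau)$,
\begin{equation}\label{EZ}
Q\Big(F_a,\frac\tau D\Big)\ll\frac1{\|a\|D\sqrt M}+\exp(-c\,\alpha^2M).
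\end{equation}
Under condition \eqref{RV}, the same is true with the first term divided
by~$\gamma$.
\end{proposition}

Subsequent papers treat vector coefficients \cite{El}, a logarithmic form of
the Diophantine condition \cite{V,EGZ}, and the connection with infinitely
divisible distributions and Arak's inequalities \cite{GEZ,GZ}. In all of them
the summands are independent. For dependent signs, Littlewood--Offord
inequalities of polynomial order in $n$ were obtained by Rao \cite{Rao} for
Markov chains, by Chang and Peng \cite{CP} for the Curie--Weiss model, and by
Chang \cite{Ch} for Ising models. Tran \cite{Tr} proved a Diophantine bound
for zero-one vectors with a prescribed sum, using a modified least common
denominator. We know of no earlier analogue of \eqref{EZ} under a general
dependence condition of the following kind.

Let $K\ge0$. We say that $(X_1,\ldots,X_n)$ belongs to the class
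$\mathcal C(K)$ if $X_k=\phi_k(\xi_k)$, where the $\phi_k$ are measurable
functions on arbitrary measurable spaces and $\xi=(\xi_1,\ldots,\xi_n)$ has a
positive density $e^H$, with respect to a product of probability measures,
such that
\begin{equation}\label{dep}
|H(x)-H(x^k)-H(x^l)+H(x^{kl})|\le\psi_{kl}\quad(k\ne l),\qquad
\max_k\sum_{l}\psi_{kl}\le K.
\end{equation}
Here $x^k$ and $x^l$ are obtained from $x$ by arbitrary changes of the $k$th
and the $l$th coordinate, $x^{kl}$ is obtained by making both changes, and
$\Psi=(\psi_{kl})$ is a symmetric matrix with zero diagonal. Up to
normalization, the $\psi_{kl}$ are the log-influences of \cite{DDDJ}, a
multiplicative form of Dobrushin's coefficients \cite{Do}. In contrast to
Dobrushin's uniqueness condition, $K$ may be large.

The class $\mathcal C(0)$ consists of the vectors with independent
coordinates. A Markov chain whose transition densities lie between $1/B$ and
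$B$ belongs to $\mathcal C(8\log B)$. An Ising model with couplings $J_{kl}$
belongs to $\mathcal C(4\max_k\sum_l|J_{kl}|)$, on any graph and at any
temperature. Interactions of all orders are allowed. For example,
$H(x)=n\,g(n^{-1}\sum x_k)$ on $[0,1]^n$ satisfies \eqref{dep} with
$K=\sup|g''|$.

Our main result is as follows.

\begin{theorem}\label{t1}
Let $(X_1,\ldots,X_n)\in\mathcal C(K)$ have identically distributed
coordinates, and let \eqref{FS} hold. Then, for $\tau>0$ and $M=M(\tau)$,
\begin{equation}\label{main}
Q\Big(F_a,\frac\tau D\Big)\ll e^{CK}\bigg(\frac1{\|a\|D\sqrt M}
+\exp\Big(-\frac{c\,e^{-CK}\alpha^2M}{1+\alpha\sqrt{KM}}\Big)\bigg).
\end{equation}
Under condition \eqref{RV}, the same is true with the first term divided
by~$\gamma$.
\end{theorem}

For $K=0$ this is Proposition \ref{pEZ}, so the gain lies in the hypothesis.
The conditions on $a$ are unchanged, no moments are required, and $M$ depends
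on the one-dimensional distribution only.

\begin{corollary}\label{c1}
Under the conditions of Theorem $\ref{t1}$ with \eqref{FS}, let $K\le K_0$ and
$N=\|a\|D\sqrt M\ge2$. There is a number $C_0$, depending only on $K_0$, such
that
$$\alpha^2M\ge C_0(\log N+K\log^2N)\quad\text{implies}\quad
Q(F_a,\tau/D)\le C_0/N.$$
\end{corollary}

A factor exponential in $K$ is needed in \eqref{main}. To see this, take
independent pairs of signs with coupling $K/4$, and let $a=(1,-1,1,-1,\ldots)$,
$D=1/2$, $\alpha=\sqrt n/2$. The variance of $S_a$ is at most $2ne^{-K/2}$, and
so $Q(F_a,2)\gg e^{K/4}/\sqrt n$ for large $n$.

For $K\le1$, the exponent in \eqref{main} is of order
$\min\{\alpha^2M,\alpha\sqrt{M/K}\}$. Thus \eqref{EZ} remains true as long as
$K\alpha^2M\ll1$. The next theorem shows that it fails beyond this range, and
that the exponent in \eqref{main} has the right order there, however large a
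constant is placed in front of the main term.

\begin{theorem}\label{t2}
For every $L\ge1$ there is a number $C_L$ with the following property. If
$0<K\le1$ and $\alpha\sqrt K\ge C_L$, then there exist $n$, $a$, $D$ satisfying
\eqref{FS} and a vector $(X_1,\ldots,X_n)\in\mathcal C(K)$ with
$\PP(X_k=\pm1)=1/2$, so that $M(1)=1/2$, for which
$$Q\Big(F_a,\frac1D\Big)\ge\frac L{\|a\|D}
+\exp\Big(-\frac{C_L\,\alpha}{\sqrt K}\Big).$$
\end{theorem}

We deduce Theorem \ref{t1} from an inequality in which the coefficients are
arbitrary and the distributions of the $X_k$ may differ. Let $G_k$ be the
symmetrization of $\mathcal L(X_k)$, and let $W_p$, $p>0$, be the infinitely
divisible distribution with
$$\widehat W_p(t)=\exp\Big(-p\sum_{k=1}^n\big(1-\widehat G_k(a_kt)\big)\Big).$$

\begin{theorem}\label{t3}
Let $(X_1,\ldots,X_n)\in\mathcal C(K)$, $0<s\le1/(500(1+K))$ and
$p=e^{-2K}s/96$. Then, for all $a\in\R^n$ and $\lambda>0$,
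\begin{multline*}
Q(F_a,\lambda)\ll e^{2K}\sqrt s\;Q(W_p,\lambda)^{1-224Ks}\\
+\exp\Big(-p\sum_{k=1}^n\int\min\{a_k^2x^2/\lambda^2,1\}\,G_k\{dx\}\Big).
\end{multline*}
\end{theorem}

The proofs in \cite{EZ,FS,RV} rest on the pointwise bound
$|\widehat F_a|\le\widehat W_{1/2}$, which has no analogue in $\mathcal C(K)$.
For signs with density proportional to $\exp(Kx_1\cdots x_n/4n)$, $n\ge2$, and
$a=(1,\ldots,1)$, we have $|\widehat F_a(\pi/2)|=\tanh(K/4n)$, whereas
$\widehat W_p(\pi/2)=e^{-pn}$. We compare the concentration functions directly,
by means of the following decoupling inequality.

\begin{theorem}\label{t4}
Let $x=(x_1,\ldots,x_n)$ have a distribution $\mu=e^H$ on $\{0,1\}^n$, where
$H$ satisfies \eqref{dep} with $K=\eta\le1/4$. Let $x_1^*,\ldots,x_n^*$ be
independent, with $\mathcal L(x_k^*)=\mathcal L(x_k)$. Then, for all
$b\in\R^n$ and $\lambda>0$,
$$Q\Big(\mathcal L\Big(\sum b_kx_k\Big),\lambda\Big)\le
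4\,Q\Big(\mathcal L\Big(\sum b_kx_k^*\Big),\lambda\Big)^{1-2\eta}.$$
\end{theorem}

Finally, the loss described in Theorem \ref{t2} does not occur for summable
interactions of bounded order. This case, which includes the Markov chains and
Ising models above, is much simpler.

\begin{theorem}\label{t5}
Let the variables $X_k=\phi_k(\xi_k)$ be identically distributed. Assume that
the density of $\xi$ with respect to a product of probability measures is
proportional to $\exp\sum_{|A|\le r}\Phi_A$, where $\Phi_A$ depends only on the
coordinates in $A\subset\{1,\ldots,n\}$ and
$\sum_{A\ni k}(\sup\Phi_A-\inf\Phi_A)\le K$ for every $k$. Then both assertions
of Proposition~$\ref{pEZ}$ hold with $M$ replaced by $e^{-5K}M/r$.
\end{theorem}

Several known ideas enter the proofs. Theorem \ref{t4} combines Dobrushin's
comparison technique \cite{Do,Fo}, Marton's use of the chain rule and Pinsker's
inequality \cite{Ma}, and a discrete form of Markovian projection \cite{Gy}.
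Theorem \ref{t3} uses the classical reduction to two-valued summands, the
approach to concentration functions from Stein's method \cite{CGS}, and
conditional centering as in \cite{Cha}. Theorem \ref{t5} uses the
representation of Edwards and Sokal \cite{ES}. Related bounds for
characteristic functions occur in local limit theorems for spin systems
(see \cite{PS}).

\section{Proofs}

Theorem \ref{t1} is derived from Theorem \ref{t3}, and Theorem \ref{t3} from
Theorem \ref{t4}, whose proof uses none of the other results.
\medskip

\emph{Proof of Theorem $\ref{t1}$.} It is enough to consider condition
\eqref{RV}. Put $N=\gamma\|a\|D\sqrt M$, $\beta=\alpha^2M$ and
$\lambda=\tau/D$. We first show that
\begin{equation}\label{Wp}
Q(W_p,\lambda)\ll q(p):=\frac1{N\sqrt p}+e^{-cp\beta},\qquad0<p\le1/2,
\end{equation}
where we may take $c\le1$. Consider the mixture of $G$, with weight $p/2$, and
the unit mass at zero. Its characteristic function is
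$1-\frac p2(1-\widehat G)\ge\exp(-p(1-\widehat G))$, and its symmetrization
dominates $\frac p2G$. Hence \eqref{Wp} follows from \eqref{ess} and
Proposition \ref{pEZ} applied to this mixture.

We may assume that $N\ge1$. We may also assume that $\alpha\le\gamma\|a\|D$.
Indeed, otherwise \eqref{RV} holds with $\gamma\|a\|D$ in place of $\alpha$,
and for that value the exponential term in \eqref{main} is at most
$\exp(-ce^{-CK}N/(1+\sqrt K))\ll e^{(C+1)K}/N$.

Using $\min\{yz,1\}\ge\min\{y,1\}\min\{z,1\}$ and \eqref{RV} with $t=D$, we get
\begin{align*}
\sum_k\int\min\{a_k^2x^2/\lambda^2,1\}\,G\{dx\}
&\ge M\sum_k\min\{a_k^2D^2,1\}\\
&\ge M\dist(Da,\Z^n)^2\ge\beta.
\end{align*}
Apply Theorem \ref{t3} with
$$s=\frac1{500(1+K)(1+\sqrt{K\beta})}.$$
Since $q(p)\ge e^{-s\beta}$, we have
$q(p)^{-224Ks}\le\exp(224Ks^2\beta)\le e$. Therefore
$$Q(F_a,\lambda)\ll e^{2K}\sqrt s\,q(p)+e^{-p\beta}
\ll e^{3K}\big(N^{-1}+e^{-cp\beta}\big).$$
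As $p\gg e^{-3K}/(1+\sqrt{K\beta})$, the theorem follows. $\square$
\medskip

\emph{Proof of Corollary $\ref{c1}$.} For $C_0\ge1$, the assumption gives
$$\frac\beta{1+\sqrt{K\beta}}\ge\frac12\min\big\{\beta,\sqrt{\beta/K}\big\}
\ge\frac12\sqrt{C_0}\,\log N.$$
So the exponential term in \eqref{main} is at most $1/N$ if $C_0$ is large.
$\square$
\medskip

\emph{Proof of Theorem $\ref{t2}$.} We begin with the coefficients. There is an
absolute constant $\varrho\in(0,1)$ such that, for every integer $m\ge2$ and
$D=e^{14m}$, some $u\in[1,2]^m$ satisfies
\begin{gather}
\dist(tu,\Z^m)\ge\varrho\sqrt m\quad\text{for }t\in[1/4,D],\label{u1}\\
|\langle u,v\rangle|>2/D\quad\text{for }v\in\Z^m,\ 0<\|v\|_1\le10m.\label{u2}
\end{gather}
To prove this, choose $u$ uniformly at random. Note that
\begin{equation}\label{count}
\#\{v\in\Z^m:\|v\|_1\le R\}\le e^R\Big(\sum_{j\in\Z}e^{-|j|}\Big)^m\le e^{R+m}.
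\end{equation}
Thus \eqref{u2} fails with probability at most $4e^{11m}/D<1/2$. For fixed
$t\ge1/4$, the fractional parts of the $tu_j$ are independent and have
densities at most $5$. Estimating the volume of a Euclidean ball, we obtain
$\PP(\dist(tu,\Z^m)\le2\varrho\sqrt m)\le(42\varrho)^m$. The interval $[1/4,D]$
has a $\varrho/2$-net of at most $2D/\varrho$ points, and $\|u\|\le2\sqrt m$.
Hence \eqref{u1} fails with probability at most
$2\varrho^{-1}(42e^{14}\varrho)^m$, which is less than $1/2$ for all $m\ge2$ if
$\varrho$ is small.

Let $T\ge2$ depend only on $L$; it will be fixed at the end. Let $m$ be the
least integer with $m\ge T\alpha/\sqrt K$. Then
$\alpha^2/m\ge\alpha\sqrt K/(2T)\ge C_L/(2T)$, so we can make $\alpha^2/m$
larger than any given absolute constant. Let $B$ be the least even integer with
$B\ge\alpha^2/(\varrho^2m)$, and let $n=mB$. Then
$\alpha^2\le\varrho^2n\le2\alpha^2$. Divide the indices into $m$ blocks of size
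$B$ and put $a_k=u_j$ on the $j$th block. By \eqref{u1}, condition \eqref{FS}
holds.

For $x\in\{-1,1\}^n$, let $y(x)\in\Z^m$ be the vector of block sums, so that
$\langle a,x\rangle=\langle u,y(x)\rangle$. Put
\begin{gather*}
Y=\{z\in\Z^m:|\langle u,z\rangle|\le1/D\},\qquad
h(t)=(\max\{m-t,0\})^2,\\
H(x)=\frac K{16n}\,h\Big(\min_{z\in Y}\|y(x)-z\|_1\Big).
\end{gather*}
Let $(X_1,\ldots,X_n)$ have density $e^H/\E_0e^H$ with respect to the uniform
distribution $\PP_0$. Since $H$ is even, each $X_k$ is a symmetric sign.

We check \eqref{dep}. Suppose that $H>0$ at one of the points
$x,x^k,x^l,x^{kl}$. Then some $z\in Y$ is within $\ell_1$-distance $m+4\le5m$
of all four vectors of block sums. By \eqref{u2}, distinct points of $Y$ are
more than $10m$ apart, so this $z$ gives the minimum at all four points. If $k$
and $l$ lie in different blocks, the two changes of $\|y(x)-z\|_1$ add, and
each is at most $2$ in absolute value. As $h'$ is $2$-Lipschitz, the mixed
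difference of $h$ is at most $8$. If $k$ and $l$ lie in the same block, the
mixed difference is at most $8m$, since $h$ is $2m$-Lipschitz on $[0,\infty)$.
The row sums are therefore at most $\frac K{16n}(8n+8mB)=K$.

On the set $A=\{x:|\langle a,x\rangle|\le1/D\}$, the function $H$ takes its
maximal value $H_*=Km^2/(16n)$, and $\varrho^2T^2/32\le H_*\le m$. If $H(x)>0$,
then $|\langle a,x\rangle-\langle u,v\rangle|\le1/D$ for some $v\in\Z^m$ with
$\|v\|_1<m$. By \eqref{count} and Proposition \ref{pEZ},
$$\E_0e^H\le1+Ce^{3m}\big(D^{-1}+e^{-c\alpha^2}\big)\ll1.$$

Since $B$ is even, under $\PP_0$ the sum $\langle a,x\rangle$ is the difference
of two independent copies of a centered variable with variance $\|a\|^2/2$.
This variable lies in $[-\|a\|,\|a\|]$ with probability at least $1/2$. Divide
that interval into at most $3\|a\|D$ parts of length at most $1/D$. By the
Cauchy--Schwarz inequality, both copies fall into the same part with
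probability at least $1/(12\|a\|D)$. Consequently,
$$Q(F_a,1/D)\ge\frac{e^{H_*}\PP_0(A)}{2\,\E_0e^H}
\gg\frac{\exp(\varrho^2T^2/32)}{\|a\|D}.$$
Fix $T$ so that this gives $Q(F_a,1/D)\ge(L+1)/(\|a\|D)$. Finally,
$\|a\|D\le3\alpha\varrho^{-1}e^{14m}\le\exp(C_L\alpha/\sqrt K)$ if $C_L$ is
large. $\square$
\medskip

In the next two proofs we use the following notation. For a function $f$ on
$\{0,1\}^n$, let $\partial_kf$ be its value at $x_k=1$ minus its value at
$x_k=0$, and let $\delta_k(f)=\max|\partial_kf|$. If a distribution $\mu$ is
proportional to $e^H$, then
$$m_k(x):=\mu(x_k=1\mid x_l,\ l\ne k)=\sigma(\partial_kH(x)),\qquad
\sigma(t)=\frac{e^t}{1+e^t}.$$
Under \eqref{dep}, we have $\delta_l(m_k)\le\delta_l(\partial_kH)\le\psi_{kl}$.
The operator norm of the symmetric matrix $\Psi$ does not exceed its maximal
row sum.
\medskip

\emph{Proof of Theorem $\ref{t3}$.} In Steps 1--3, $x$ has a distribution $\mu$
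on $\{0,1\}^n$ proportional to $e^H$, where $H$ satisfies \eqref{dep} and
$|\partial_kH|\le K$ for all $k$. In particular, $m_k(1-m_k)\ge e^{-K}/4$. For
$b\in\R^n$, put
$$S=\sum_kb_kx_k,\qquad V_b(R)=\sum_k\min\{b_k^2/R^2,1\}.$$

\emph{Step 1.} We show that, for every $R>0$,
\begin{equation}\label{KR}
Q(\mathcal L(S),R)\le6e^{2K}V_b(R)^{-1/2}.
\end{equation}
Replacing $x_k$ by $1-x_k$ where necessary, we may assume that $b_k\ge0$. Let
$I=[y,y+R]$. Let $f$ be the continuous function which increases linearly from
$-3/2$ to $3/2$ on $[y-R,y+2R]$ and is constant on either side. Put
$w_k=\min\{b_k/R,1\}$ and $U=\sum w_k(x_k-m_k)$. For any function $g$ on the
cube,
$$\E\,(x_k-m_k)g=\E\,m_k(1-m_k)\,\partial_kg.$$
For $g=f(S)$ we have $\partial_kg\ge w_k\mathbf 1\{S\in I\}$. Hence
$\E\,Uf(S)\ge\frac14e^{-K}\|w\|^2\mu(S\in I)$. For $g=U$ we have
$|\partial_kg|\le w_k+(\Psi w)_k$. Hence $\E\,U^2\le\frac14(1+K)\|w\|^2$.
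Since $|f|\le3/2$ and $\|w\|^2=V_b(R)$, inequality \eqref{KR} follows.

\emph{Step 2.} We select a random set of weakly interacting coordinates. Let
$\theta_1,\ldots,\theta_n$ be independent Bernoulli variables with mean $s$,
independent of $x$. Put $\eta=112Ks\le1/4$ and
$$J=\{k:\theta_k=1\},\qquad
J'=\Big\{k\in J:\sum_{l\in J}\psi_{kl}\le\eta\Big\}.$$
We claim that
\begin{equation}\label{thin}
\E\exp\Big(-\sum_{k\in J'}w_k\Big)\le\exp(-s\|w\|_1/12)
\quad\text{for all }w\in[0,1]^n.
\end{equation}
We have $\E\exp(-\sum w_k\theta_k)\le\exp(-s\|w\|_1/2)$, which settles the case
$K=0$. For $K>0$, let $\chi_k$ be the indicator of the event
$\sum_{l<k}\psi_{kl}\theta_l>56Ks$, and let $N_-=\sum w_k\theta_k\chi_k$.
Define $N_+$ in the same way with $l>k$. Then
\begin{equation}\label{Npm}
\sum_{k\in J'}w_k\ge\sum_kw_k\theta_k-N_--N_+.
\end{equation}
The variable $\chi_k$ depends only on $\theta_1,\ldots,\theta_{k-1}$, and
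$e^{2t}-1\le7t$ on $[0,1]$. Successive conditioning therefore gives
$\E\exp(2N_--7s\sum w_k\chi_k)\le1$. Moreover,
$7s\sum w_k\chi_k\le\sum v_l\theta_l$, where $v=\Psi w/(8K)$ satisfies
$v_l\le1/8$ and $\|v\|_1\le\|w\|_1/8$. By the Cauchy--Schwarz inequality,
$$\E\,e^{N_-}\le\Big(\E\exp\sum v_l\theta_l\Big)^{1/2}
\le e^{s\|v\|_1}\le e^{s\|w\|_1/8}.$$
The same holds for $N_+$. By \eqref{Npm} and H\"older's inequality with three
equal exponents,
$$\E\exp\Big(-\frac13\sum_{k\in J'}w_k\Big)
\le\exp\Big(\frac{s\|w\|_1}3\Big(-\frac12+\frac18+\frac18\Big)\Big),$$
and this implies \eqref{thin}.

\emph{Step 3.} We show that, if $V_b(\lambda)\ge1/(16s)$, then
\begin{equation}\label{cube}
Q(\mathcal L(S),\lambda)\ll e^{2K}\sqrt s\,\Lambda(b)^{1-2\eta},
\end{equation}
where
$$\Lambda(b)=\lambda\int_0^{1/\lambda}
\exp\Big(-\frac{e^{-K}s}{48}\sum_k(1-\cos tb_k)\Big)\,dt.$$
Let $A=\{S\in I\}$, where $I$ is a closed interval of length $\lambda$. Fix $J$
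and the coordinates $x_k$, $k\notin J'$. The conditional distribution of the
other coordinates satisfies \eqref{dep} with $\eta$ in place of $K$. Their
conditional means $p_k$ are averages of the $m_k$, so
$p_k(1-p_k)\ge e^{-K}/4$. We apply Theorem \ref{t4}, then \eqref{ess}, and then
the inequality $|1-p_k+p_ke^{it}|\le\exp(-p_k(1-p_k)(1-\cos t))$. This gives
\begin{equation}\label{cond}
\mu(A\mid x_k,\ k\notin J')\ll\Theta(J)^{1-2\eta},
\end{equation}
where
$$\Theta(J)=\lambda\int_0^{1/\lambda}
\exp\Big(-\frac{e^{-K}}4\sum_{k\in J'}(1-\cos tb_k)\Big)\,dt.$$
By \eqref{thin}, $\E\,\Theta(J)\le\Lambda(b)$.

The factor $\sqrt s$ comes from the coordinates outside $J$. By continuity,
there is an $R\ge\lambda$ with $V_b(R)=1/(16s)$. Put
$$T=\sum_{k\notin J,\ |b_k|>R}b_kx_k
+\frac1{1-s}\sum_{k\notin J,\ |b_k|\le R}b_kx_k.$$
For fixed $x$, the second term has mean $\sum_{|b_k|\le R}b_kx_k$. By
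Chebyshev's inequality,
$$\PP(|T-S|>R\mid x)\le s\,\#\{k:|b_k|>R\}
+\frac s{1-s}\sum_{|b_k|\le R}\frac{b_k^2}{R^2}\le2sV_b(R)=\frac18.$$
Call $J$ good if $\sum_{k\notin J}\min\{b_k^2/R^2,1\}\ge V_b(R)/2$. By Markov's
inequality, $J$ fails to be good with probability at most $2s\le1/8$. Hence
\begin{equation}\label{three}
\tfrac34\,\mu(A)\le\PP\big(J\text{ is good},\ T\in I+[-R,R],\ x\in A\big).
\end{equation}
Fix a good $J$. Applying \eqref{KR} to the linear form $T$, we see that
$\mu(T\in I+[-R,R])\ll e^{2K}\sqrt s$. Also, $T$ depends only on the $x_k$ with
$k\notin J'$. By \eqref{cond}, the right-hand side of \eqref{three} is therefore
$\ll e^{2K}\sqrt s\,\E\,\Theta(J)^{1-2\eta}$. Jensen's inequality now gives
\eqref{cube}.

\emph{Step 4.} We pass to a general vector of the class $\mathcal C(K)$. By
\eqref{dep}, $H$ differs by a bounded function from a sum of functions of one
variable. Such sums do not affect \eqref{dep} and can be absorbed into the
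reference measure. So we may first assume that $H$ is bounded. Dividing by the
marginal densities, we may then assume that the reference measure is
$\pi=\pi_1\times\cdots\times\pi_n$ with $\pi_k=\mathcal L(\xi_k)$, and that for
every value of the $k$th coordinate the integral of $e^H$ over the other
coordinates equals $1$.

Consider the difference of the values of $H$ at two given values of the $k$th
coordinate, as a function of the other coordinates. By this normalization, it
is neither everywhere positive nor everywhere negative. By \eqref{dep}, its
oscillation is at most $K$. So its absolute value is at most $K$. In
particular, the conditional distribution of $\xi_k$ given the other coordinates
dominates $e^{-K}\pi_k$.

Let $(\xi^0,\xi^1,x)$ have density $\exp H(\xi_1^{x_1},\ldots,\xi_n^{x_n})$
with respect to the product of $\pi$, $\pi$ and the uniform distribution on
$\{0,1\}^n$. Then $(\xi_k^{x_k})_k$ is distributed as $\xi$, while
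$(\xi_k^{1-x_k})_k$ is independent of it and has distribution $\pi$. Thus $F_a$
is the distribution of
$$\sum_ka_k\phi_k(\xi_k^0)+\sum_kb_kx_k,\qquad
b_k=a_k\big(\phi_k(\xi_k^1)-\phi_k(\xi_k^0)\big).$$
Given $\xi^0$ and $\xi^1$, the vector $x$ satisfies the assumptions of
Steps 1--3. By \eqref{cube} and Jensen's inequality,
\begin{equation}\label{avg}
Q(F_a,\lambda)\ll e^{2K}\sqrt s\,\big(\E\,\Lambda(b)\big)^{1-2\eta}
+\E\exp(-sV_b(\lambda)),
\end{equation}
where the last term accounts for the event $V_b(\lambda)<1/(16s)$.

The conditional distribution of the pair $(\xi_k^{x_k},\xi_k^{1-x_k})$, given
the preceding pairs, dominates $e^{-K}\pi_k\times\pi_k$. Since
$e^{-t}\le1-t/2$ on $[0,1]$, it follows that, for any even measurable functions
$g_k:\R\to[0,1]$,
$$\E\exp\Big(-\sum_kg_k(b_k)\Big)\le
\exp\Big(-\frac{e^{-K}}2\sum_k\int g_k(a_ky)\,G_k\{dy\}\Big).$$
Taking $g_k(y)=e^{-K}s(1-\cos ty)/48$ and using \eqref{ess}, we get
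$\E\,\Lambda(b)\ll Q(W_p,\lambda)$. Taking
$g_k(y)=s\min\{y^2/\lambda^2,1\}$, we get the required bound for the last term
of \eqref{avg}. $\square$
\medskip

\emph{Proof of Theorem $\ref{t4}$.} Put $p_k=\mu(x_k=1)$ and
$Q^*=Q(\mathcal L(\sum b_kx_k^*),\lambda)$. Let $I$ be a closed interval of
length $\lambda$, let $A=\{\sum b_kx_k\in I\}$, and suppose that
$\mu(A)=e^{-d}>0$.

In this proof, $\PP$, $\E$ and the $L^2$-norm $\|\cdot\|_2$ refer to the
following experiment: $x$ has the \emph{conditional} distribution
$\mu(\,\cdot\mid A)$, and $Z_0$ is independent of $x$ and uniform on
$[0,\lambda]$. Put $Z_k=Z_0+\sum_{l\le k}b_lx_l$. Then
$Z_n\in I':=I+[0,\lambda]$. We will construct a chain with the same
one-dimensional distributions as $(Z_k)$ whose relative entropy with respect to
the independent model is not much larger than~$d$.

\emph{Step 1.} Write $x_{<l}=(x_j)_{j<l}$ and $x_{>l}=(x_j)_{j>l}$, and put
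\begin{align*}
\mu_l^+&=\mu(x_l=1\mid x_{<l}),&\nu_l^+&=\PP(x_l=1\mid x_{<l},Z_0),\\
\mu_l^-&=\mu(x_l=1\mid x_{>l}),&\nu_l^-&=\PP(x_l=1\mid x_{>l},Z_n).
\end{align*}
Let $\kl(y,z)=y\log\frac yz+(1-y)\log\frac{1-y}{1-z}$. With respect to the
product of $\mu$ and the uniform distribution on $I'$, the density of $(x,Z_n)$
takes only the values $0$ and $2e^d$. The chain rule for relative entropy,
applied to $x$ in the direct order and to $(Z_n,x_n,\ldots,x_1)$, gives
\begin{equation}\label{chain}
\sum_l\E\kl(\nu_l^+,\mu_l^+)=d,\qquad
\sum_l\E\kl(\nu_l^-,\mu_l^-)\le d+\log2.
\end{equation}
Let $\varepsilon_l=\max_\pm\|\nu_l^\pm-\mu_l^\pm\|_2$. By Pinsker's inequality
$\kl(y,z)\ge2(y-z)^2$, the vector $\varepsilon=(\varepsilon_l)$ satisfies
$\|\varepsilon\|^2\le d+1$.

\emph{Step 2.} For $B\subset\{1,\ldots,n\}$, let $P_Bf$ be the conditional
expectation of $f$ under $\mu$ given the coordinates outside $B$. This is the
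orthogonal projection in $L^2(\mu)$ onto the functions which do not depend on
the coordinates in $B$. In a finite-dimensional space, the powers of a product
of orthogonal projections converge to the projection onto the intersection of
their ranges. We use this fact twice.

The matrix $\Gamma=\sum_{i\ge0}\Psi^i$ has non-negative entries. Put
$u(f)=\Gamma\delta(f)$, where $\delta(f)=(\delta_l(f))_l$, and let $e_j$ be the
coordinate vectors. Then, coordinatewise,
\begin{equation}\label{dob}
u(P_Bf)\le u(f)-\delta_j(f)\,e_j\quad\text{for every }j\in B.
\end{equation}
Indeed, $\delta_j(P_{\{j\}}f)=0$, and
$\delta_l(P_{\{j\}}f)\le\delta_l(f)+\psi_{jl}\delta_j(f)$ for $l\ne j$. In other
words, $\delta(P_{\{j\}}f)\le\delta(f)-\delta_j(f)(e_j-\Psi e_j)$. Multiplying
by $\Gamma$, we obtain \eqref{dob} for $B=\{j\}$. In particular, no $P_{\{i\}}$
increases $u$. The general case follows because
$P_Bf=\lim_{N\to\infty}(\prod_{i\in B}P_{\{i\}})^NP_{\{j\}}f$.

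\emph{Step 3.} We claim that, for every $k$ and every $f$ with
$\int f\,d\mu=0$,
\begin{equation}\label{key}
\big\|\E(f(x)\mid Z_{k-1})\big\|_2\le\langle u(f),\varepsilon\rangle.
\end{equation}
The reason is that $Z_{k-1}$ can be computed from either end. It is a function
of $(x_{<l},Z_0)$ if $l\ge k$, and a function of $(x_{>l},Z_n)$ if $l<k$.

Put $B_l=\{l,\ldots,n\}$ for $l\ge k$ and $B_l=\{1,\ldots,l\}$ for $l<k$. Let
$l_1,l_2,\ldots$ be the periodic repetition of the list
$n,n-1,\ldots,k,1,2,\ldots,k-1$. Define $g_0=f$ and $g_i=P_{B_{l_i}}g_{i-1}$.
One period amounts to applying $P_{\{1,\ldots,k-1\}}P_{\{k,\ldots,n\}}$, so
$g_i\to\int f\,d\mu=0$.

If $l=l_i\ge k$, then $g_{i-1}$ depends only on $x_1,\ldots,x_l$. Hence
$g_{i-1}-g_i=(x_l-\mu_l^+)\,\partial_lg_{i-1}$, and
$$\E(g_{i-1}-g_i\mid x_{<l},Z_0)=(\nu_l^+-\mu_l^+)\,\partial_lg_{i-1}.$$
If $l=l_i<k$, then $g_{i-1}$ depends only on $x_l,\ldots,x_n$, and similarly
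$$\E(g_{i-1}-g_i\mid x_{>l},Z_n)=(\nu_l^--\mu_l^-)\,\partial_lg_{i-1}.$$
In both cases we take the conditional expectation given $Z_{k-1}$ and use
\eqref{dob}. This gives
$$\big\|\E(g_{i-1}-g_i\mid Z_{k-1})\big\|_2\le\delta_l(g_{i-1})\,\varepsilon_l
\le\langle u(g_{i-1})-u(g_i),\varepsilon\rangle.$$
Summation over $i$ proves \eqref{key}.

\emph{Step 4.} Put
$$\widetilde\nu_k=\E(\nu_k^+\mid Z_{k-1}),\qquad
\widetilde\mu_k=\E(\mu_k^+\mid Z_{k-1}),\qquad
\zeta_k=\frac{\widetilde\mu_k-p_k}{p_k(1-p_k)}.$$
Thus $\widetilde\nu_k=\PP(x_k=1\mid Z_{k-1})$. Also,
$\zeta_k=\E(P_{\{k,\ldots,n\}}f_k\mid Z_{k-1})$, where
$f_k=(m_k-p_k)/(p_k(1-p_k))$ has mean zero under $\mu$. The values of
$\partial_kH$ lie in an interval of length at most $\eta$ which contains
$\sigma^{-1}(p_k)$. Since $\sigma'=\sigma(1-\sigma)$ and
$|(\log\sigma')'|\le1$, we get $\delta_l(f_k)\le e^\eta\psi_{kl}$. By
\eqref{dob} and \eqref{key},
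$\|\zeta_k\|_2\le e^\eta(\Psi\Gamma\varepsilon)_k$. The operator norm of
$e^\eta\Psi\Gamma$ is at most $e^\eta\eta/(1-\eta)\le2\eta$. Therefore
\begin{equation}\label{zeta}
\sum_k\E\,\zeta_k^2\le4\eta^2(d+1).
\end{equation}

By the joint convexity of $\kl$ and \eqref{chain},
$\sum_k\E\kl(\widetilde\nu_k,\widetilde\mu_k)\le d$, and so
$\sum_k\E(\widetilde\nu_k-\widetilde\mu_k)^2\le d/2$. The inequality
$\log t\le t-1$ gives
$$\kl(\widetilde\nu_k,p_k)-\kl(\widetilde\nu_k,\widetilde\mu_k)
\le(\widetilde\nu_k-p_k)\,\zeta_k
\le(\widetilde\nu_k-\widetilde\mu_k)\,\zeta_k+\zeta_k^2/4.$$
Using \eqref{zeta} and the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{cost}
\sum_k\E\kl(\widetilde\nu_k,p_k)\le d+(\sqrt2\,\eta+\eta^2)(d+1)
\le d+2\eta(d+1).
\end{equation}

\emph{Step 5.} Regard $\widetilde\nu_k$ as a function of the value of
$Z_{k-1}$, and define a Markov chain as follows. Let $Z_0'$ be uniform on
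$[0,\lambda]$. Given the past, let $x_k'\in\{0,1\}$ equal $1$ with probability
$\widetilde\nu_k(Z_{k-1}')$, and put $Z_k'=Z_{k-1}'+b_kx_k'$. By induction,
$(Z_{k-1}',x_k')$ has the same distribution as $(Z_{k-1},x_k)$ for each $k$. In
particular, $Z_n'\in I'$ almost surely.

By the chain rule, the left-hand side of \eqref{cost} is the relative entropy
of $\mathcal L(Z_0',x')$ with respect to $\mathcal L(Z_0)\times\mathcal L(x^*)$.
The set $\{(z,x):z+\sum b_kx_k\in I'\}$ has probability $1$ under the first of
these measures and at most $2Q^*$ under the second. Hence
$$\log\frac1{2Q^*}\le(1+2\eta)\,d+\frac12.$$
It follows that $\mu(A)=e^{-d}\le(4Q^*)^{1/(1+2\eta)}\le4(Q^*)^{1-2\eta}$.
$\square$
\medskip

\emph{Proof of Theorem $\ref{t5}$.} Let $\pi_1\times\cdots\times\pi_n$ be the
reference measure. We may assume that $\inf\Phi_A=0$. Put $w_A=\sup\Phi_A$.
Take independent uniform variables $U_A$ on $[0,1]$, independent of $\xi$, and
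let
$$\omega_A=\mathbf 1\{U_A>e^{-\Phi_A(\xi)}\}\le
\overline\omega_A=\mathbf 1\{U_A>e^{-w_A}\}.$$
The joint density of $(\xi,\omega)$ is proportional to
$\prod_{A:\,\omega_A=1}(e^{\Phi_A}-1)$. Let $I_k(\omega)$ be the indicator of
the event that $\omega_A=0$ for all $A\ni k$. Given $\omega$, the $\xi_k$ with
$I_k(\omega)=1$ have distributions $\pi_k$ and are independent of each other
and of the remaining coordinates.

We have $\mathcal L(\xi_k)\le e^K\pi_k$. So the symmetrization of the
distribution of $\phi_k$ under $\pi_k$ dominates $e^{-2K}G$. Fix $t$, and put
$g_k=\frac12e^{-2K}(1-\widehat G(a_kt))\in[0,1]$. Since
$|z|\le\exp(-(1-|z|^2)/2)$, we get
$$|\widehat F_a(t)|\le\E\exp\Big(-\sum_kg_kI_k(\omega)\Big)\le\E\,e^{-Y},
\qquad Y=\sum_kg_kI_k(\overline\omega).$$

For $0\le\theta\le1/r$, let $\PP_\theta$ have density proportional to
$e^{-\theta Y}$. A change of one $\overline\omega_A$ changes $\theta Y$ by at
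most $1$. Hence the $\PP_\theta$-probability that $\overline\omega_A=0$, given
all the other $\overline\omega_{A'}$, is at least
$(1+e(e^{w_A}-1))^{-1}\ge e^{-3w_A}$. It follows that
$\PP_\theta(I_k(\overline\omega)=1)\ge e^{-3K}$, and so
$$-\frac d{d\theta}\log\E\,e^{-\theta Y}\ge e^{-3K}\sum_kg_k.$$
Integrating over $[0,1/r]$, we obtain
$|\widehat F_a(t)|\le\E\,e^{-Y/r}\le\widehat W_p(t)$ with $p=e^{-5K}/(2r)$. The
theorem now follows from \eqref{ess} and \eqref{Wp}. $\square$

\end{document}
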